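# Exact Gap Reduction of Lagrangian Dual Decision Rules for Multistage Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian dual decision rules bound a multistage stochastic mixed-integer program by restricting the multipliers of its stagewise or nonanticipative dual to the span of chosen basis functions. We ask what fraction of the gap between the perfect information bound and the optimal value a given basis removes. We answer this for resource allocation with i.i.d. requests, mixed-integer stage decisions and a smooth fluid dual. The fraction is the coefficient of determination $R^2$ of a one-period regression of optimal resource consumption on the basis functions. Both restricted bounds equal $R^2$ times the optimal value plus $1-R^2$ times the perfect information bound, up to an error that stays bounded as the horizon grows. History-dependent coefficients and penalties that are nonlinear in the decisions do not raise this fraction. The choice of penalized variables does matter. One stage of lookahead attains $R^2$ if the state is penalized. Otherwise, even a lookahead of 99% of the horizon removes a vanishing part of the gap.

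## 1. Introduction

*Multistage stochastic mixed-integer programming* (MSMIP) models sequential decisions, some of them discrete, that may depend on past observations but not on future ones. Optimal policies can rarely be computed, so a policy is judged against a bound on the optimal value $\nu^\star$. The simplest is the *perfect information* (PI) bound $\nu^{\rm PI}$, which reveals the future at the outset.

Daryalal, Bodur and Luedtke (2024) obtain bounds from *Lagrangian dual decision rules* (LDDRs). Relaxing the state equations gives their stagewise (SW) dual, and relaxing nonanticipativity gives their nonanticipative (NA) dual. In both, the multipliers are restricted to linear combinations of basis functions. In their experiments, the bound depends on the basis, on how far ahead it looks, and on which variables are penalized.

We ask whether these effects can be predicted before any dual problem is solved. The quantity we study is the *gap reduction* of a bound $\nu$,
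$$\frac{\nu^{\rm PI}-\nu}{\nu^{\rm PI}-\nu^\star}.$$

### 1.1. Related Literature

Dual decision rules for linear problems were developed by Kuhn et al. (2011) and Bodur and Luedtke (2022). Dentcheva and Römisch (2004) ordered the unrestricted SW and NA duals. Daryalal et al. (2024) extended this ordering to suitably matched bases and gave primal characterizations of the restricted duals. An ordering does not say how much of the gap a basis removes.

The NA dual is an information relaxation in the sense of Brown et al. (2010). Brown and Smith (2014) study linear penalties for convex problems, and Haugh and Lim (2012) study exact penalties for linear-quadratic control. Balseiro and Brown (2019) use designed penalties to prove asymptotic optimality of policies. Closest to our question, Desai et al. (2012) bound the error of an optimized penalty for optimal stopping by an approximation error of its basis. We know of no earlier result that gives matching upper and lower estimates, including the leading constant, for an arbitrary basis in a class of integer problems.

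For resource allocation with continuous rewards, the PI gap has order $\log T$ under nondegeneracy assumptions, where $T$ is the horizon (Lueker 1998, Bray 2024; see also Li and Ye 2022). Zhang (2026) develops certificates for lower bounds on such gaps. Wang and Wang (2022) show that re-solving is within a constant of optimal in a pricing model. We need the leading constant of the PI gap as a denominator, and we derive it along the way. It is the constant that a quadratic expansion suggests, and for uniform rewards it is visible in Bray's calculations. Our contribution concerns the restricted duals.

Two of our tools have earlier sources. The price corrections follow the self-adjusting control of Jasin (2014). Defining a signal through its martingale of posteriors is standard in repeated games (Aumann and Maschler 1995) and in the enlargement of filtrations (Jacod 1985).

### 1.2. Our Contributions

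We consider $T$ i.i.d. requests that compete for $m$ resources, with arbitrary mixed-integer decisions within each stage.

- **A formula for the gap reduction.** If the same basis functions are applied to every request, both restricted duals have the value
$$R^2\,\nu^\star+(1-R^2)\,\nu^{\rm PI}+O(1),$$
where $R^2$ comes from a one-period regression. Theorem 1 also covers bases that vary by stage.
- **A limit on richer rules.** The same formula governs all martingale penalties built from the basis, with coefficients that may be arbitrary functions of past observations and decisions (Theorem 2).
- **Variable selection and lookahead.** If the state is not penalized and each multiplier looks $h$ stages ahead, only the basis functions of the first $h+1$ requests count (Theorem 3).

The main difficulty is to show that no choice of coefficients does better. For this we construct a signal that reveals sums of future regression residuals almost exactly, while the conditional mean of every future basis function stays exactly unchanged. A policy that uses this signal pays no expected penalty under any of the rules.

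Section 2 states the problem and its duals. Section 3 constructs a dual rule, and Section 4 constructs matching primal policies. Section 5 proves the main theorems, and Section 6 gives examples. The lemmas are proved in the Appendix.

**Notation.** We write $[T]=\{1,\dots,T\}$ and $\xi^t=(\xi_1,\dots,\xi_t)$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\mathbf 1$ is the all-ones vector. The constants $C$, and those in $O(\cdot)$, depend only on the one-period data and on the finite pool of basis functions. They may change from line to line.

## 2. Problem Statement

At stage $t$ a request $\xi_t$ is observed, and then a decision $x_t$ and a consumption vector $a_t\in\mathbb R^m$ are chosen. The initial stock is $s_0=Tb$, where $b\in(0,1)^m$. With $y_t=(x_t,a_t,s_t)$ a function of $\xi^t$, the problem is
$$\nu^\star=\max\ \mathbb E\sum_{t\in[T]}c(\xi_t)^\top x_t \tag{1a}$$
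subject to, almost surely and for every $t\in[T]$,
$$s_t=s_{t-1}-a_t, \tag{1b}$$
$$x_t\in X(\xi_t),\qquad A(\xi_t)x_t\le a_t\le\mathbf 1, \tag{1c}$$
$$0\le s_t\le (T-t)\mathbf 1. \tag{1d}$$

**Assumption 1.** The requests are independent copies of a random vector $\xi$. The sets $X(\xi)$ are closed, uniformly bounded and measurable in $\xi$, and they contain $0$. Moreover, $A(\xi)x\in[0,1]^m$ for $x\in X(\xi)$, and $\mathbb E|c(\xi)|<\infty$.

The sets $X(\xi)$ may impose integrality. Constraint (1c) permits discarding stock, and (1d) forces the discarding only of stock that can no longer be used. Hence (1) has the same value as the usual model with the budget $\sum_tA(\xi_t)x_t\le Tb$. Given (1b) and (1c), constraint (1d) is equivalent to $\sum_ta_t=Tb$. We set $b_0=\min_j\min\{b_j,1-b_j\}$.

For a price vector $\lambda\in\mathbb R^m$, define
$$g(\lambda,\xi)=\max\{c(\xi)^\top x-\lambda^\top a:\ x\in X(\xi),\ A(\xi)x\le a\le\mathbf 1\},$$
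$$\bar g(\lambda)=\lambda^\top b+\mathbb E\,g(\lambda,\xi).$$
Fix a measurable maximizer $(x(\lambda,\xi),a(\lambda,\xi))$ and call it the *best response* to $\lambda$. The *fluid dual* $\bar g$ is convex and Lipschitz.

**Assumption 2.** There are $\lambda^\star$ and a positive definite matrix $H$ such that
$$\bar g(\lambda^\star+\delta)=\bar g(\lambda^\star)+\tfrac12\delta^\top H\delta+O(|\delta|^3)\qquad\text{as }\delta\to0 .$$

This is a nondegeneracy condition of the kind used in the literature on logarithmic gaps. It is intended for continuously distributed rewards and resources that are all scarce. Because $\bar g$ is Lipschitz, the error is at most $C|\delta|^3$ for every $\delta$.

Write $a^\star(\xi)=a(\lambda^\star,\xi)$ and
$$\nu^{\rm FL}=T\bar g(\lambda^\star),\qquad Q(z)=\tfrac12z^\top H^{-1}z,\qquad \kappa=\mathbb E\,Q(a^\star(\xi)-b).$$
We assume $\kappa>0$, which only excludes a constant $a^\star$. The *loss* of a stage decision is
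$$\mathrm{loss}_t=g(\lambda^\star,\xi_t)-c(\xi_t)^\top x_t+\lambda^{\star\top}a_t\ \ge0 .$$
Any random plan that satisfies (1b)–(1d), anticipative or not, has
$$\mathbb E\sum_tc(\xi_t)^\top x_t=\nu^{\rm FL}-\mathbb E\sum_t\mathrm{loss}_t. \tag{2}$$

**Lemma 1.** *We have $\mathbb E\,a^\star(\xi)=b$, and the following hold.*

1. *For each $r>0$ there is a function $\omega_r$ with $\mathbb E\,\omega_r(\xi)\le Cr$ such that $|a(\lambda^\star+\delta,\xi)-a^\star(\xi)|\le\omega_r(\xi)$ whenever $|\delta|\le r$.*
2. *If $|\delta|\le1$, then $|\mathbb E\,a(\lambda^\star+\delta,\xi)-b+H\delta|\le C|\delta|^{3/2}$.*
3. *If $|\delta|\le1$, the best response to $\lambda^\star+\delta$ has expected loss at most $\frac12\delta^\top H\delta+C|\delta|^{5/2}$.*

Fix a finite pool of real functions of $\xi$ with finite fourth moments. For each $t$, the modeler selects a subset $\Phi_t$ of the pool as the basis functions for request $t$. Taking the coordinates of $\xi_t$ gives the *standard basis* of Daryalal et al. (2024).

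### 2.1. Restricted Stagewise Lagrangian Dual

Relaxing (1b) with multipliers $\pi_t(\xi^t)$ gives the upper bound
$$\mathfrak L^{\rm SW}(\pi)=\mathbb E\Big[T\pi_1^\top b+\sum_{t\in[T]}g(\pi_t,\xi_t)+\sum_{t<T}\ \max_{0\le s\le(T-t)\mathbf 1}\big(\mathbb E[\pi_{t+1}\mid\xi^t]-\pi_t\big)^\top s\Big]. \tag{3}$$
The restricted value $\nu^{\rm SW}_R$ is the infimum of (3) over rules in which each component of $\pi_t$ is an affine function of the values $\phi(\xi_i)$ with $i\le t$ and $\phi\in\Phi_i$.

### 2.2. Restricted Nonanticipative Lagrangian Dual

Let $Y(\xi^T)$ be the set of plans that satisfy (1b)–(1d) on the path $\xi^T$. Relaxing nonanticipativity with multipliers $\gamma_t(\xi^T)$ gives
$$\mathfrak L^{\rm NA}(\gamma)=\mathbb E\max_{y\in Y(\xi^T)}\sum_{t\in[T]}\Big(c(\xi_t)^\top x_t-\big(\gamma_t-\mathbb E[\gamma_t\mid\xi^t]\big)^\top y_t\Big). \tag{4}$$
The restricted value $\nu^{\rm NA}_R$ is the infimum of (4) over rules in which each component of $\gamma_t$ is an affine function of the values $\phi(\xi_i)$ with $i\in[T]$ and $\phi\in\Phi_i$. Only the terms with $i>t$ survive the centering. The choice $\gamma=0$ gives $\nu^{\rm PI}$.

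### 2.3. Ordering of the Bounds

We have
$$\nu^\star\le\nu^{\rm NA}_R\le\nu^{\rm SW}_R. \tag{5}$$
The first inequality is weak duality. The second is an instance of Theorem 1 of Daryalal et al. (2024), and it can be checked here without a finite scenario tree. Given $\pi$, use $\pi_{t+1}$ as the NA multiplier of $s_t$ for $t<T$, and set all other multipliers to zero. Add $\sum_t\pi_t^\top(s_{t-1}-s_t-a_t)=0$ to the objective in (4) and maximize term by term. The result is (3).

## 3. A Lagrangian Dual Decision Rule from Regression

Let $V_t$ be the span of the centered functions $\phi-\mathbb E\,\phi(\xi)$, $\phi\in\Phi_t$. Write
$$a^\star-b=u_t+w_t,$$
where $u_t$ is the componentwise least-squares projection onto $V_t$ and $w_t$ is the residual. When no argument is shown, these functions are evaluated at $\xi_t$. Define
$$R_t^2=\frac{\mathbb E\,Q(u_t)}{\kappa}\in[0,1]. \tag{6}$$
For one resource this is the ordinary coefficient of determination.

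**Proposition 1.** *The LDDR*
$$\pi_t=\lambda^\star+\sum_{i\le t}\frac{H^{-1}u_i}{T-i+1} \tag{7}$$
*satisfies*
$$\mathfrak L^{\rm SW}(\pi)\le\nu^{\rm FL}-\kappa\sum_{t\in[T]}\frac{R_t^2}{T-t+1}+C.$$

*Proof.* Put $\pi_0=\lambda^\star$ and $n_t=T-t+1$. The multipliers form a martingale, so (3) equals $\sum_t\mathbb E[g(\pi_t,\xi_t)+\pi_t^\top b]$.

Fix $t$, and write $\delta=\pi_{t-1}-\lambda^\star$, $\Delta=\pi_t-\pi_{t-1}$ and $d=a(\pi_t,\xi_t)-a^\star(\xi_t)$. Independence gives
$$\tfrac12\mathbb E\,\delta^\top H\delta=\kappa\sum_{i<t}\frac{R_i^2}{n_i^2},\qquad \mathbb E|\delta|^4\le Cn_t^{-2}.$$
Evaluating the best response to $\pi_t$ at the price $\pi_{t-1}$ shows that
$$g(\pi_t,\xi_t)+\pi_t^\top b\le\big[g(\pi_{t-1},\xi_t)+\pi_{t-1}^\top b\big]-\Delta^\top(a^\star(\xi_t)-b)+|\Delta||d|.$$

The bracket has expectation $\mathbb E\,\bar g(\lambda^\star+\delta)$, which is at most
$$\bar g(\lambda^\star)+\kappa\sum_{i<t}R_i^2/n_i^2+Cn_t^{-3/2}.$$
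The second term has expectation $-2\kappa R_t^2/n_t$, because $\mathbb E\,u_tw_t^\top=0$.

For the last term, the event $|\Delta|>n_t^{-1/2}$ has probability at most $C/n_t$. Outside this event, apply Lemma 1(1) conditionally on $\xi^{t-1}$ with $r=|\delta|+n_t^{-1/2}$. This gives $\mathbb E|d|\le Cn_t^{-1/2}$. Since $d$ is bounded, the Cauchy–Schwarz inequality yields $\mathbb E|\Delta||d|\le Cn_t^{-5/4}$.

Now sum over $t$. The error terms are summable, and
$$\sum_t\sum_{i<t}\frac{R_i^2}{n_i^2}=\sum_i\frac{(n_i-1)R_i^2}{n_i^2}\le\sum_i\frac{R_i^2}{n_i}.\qquad\square$$

## 4. Primal Policies

A *signal* $S$ is a random variable generated from the requests and independent randomness. We call it *neutral* if
$$\mathbb E[f(\xi_t)\mid S,\xi^{t-1}]=0\qquad\text{for all }t\text{ and all }f\in V_t .$$
An *informed policy* chooses $y_t$ as a function of $(S,\xi^t)$, for a neutral signal $S$. Such a policy satisfies $\mathbb E[f(\xi_i)y_t]=0$ for $i>t$ and $f\in V_i$, so its expected penalty in (4) is zero under every LDDR. Therefore
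$$\nu^{\rm NA}_R\ \ge\ \text{the expected reward of any informed policy that satisfies (1b)–(1d).} \tag{8}$$

### 4.1. A Neutral Signal

The residual $w_t$ is uncorrelated with the basis functions, but it may determine their values. Announcing a sum of residuals is therefore not neutral in general. The next lemma shows that a slightly distorted announcement is exactly neutral.

**Lemma 2.** *Let $\alpha=1/(40(m+2))$, and let $I$ be a set of at most $\ell$ consecutive stages. There is a neutral signal $S$, generated from $(\xi_t)_{t\in I}$ and independent randomness, with the following properties.*

1. *For $t\in I$, the law of $\xi_t$ given $(S,\xi^{t-1})$ has a density with respect to the law of $\xi$ that lies within $C\ell^{-1/4}$ of $1$.*
2. *$\mathbb E\big|\sum_{t\in I}w_t-\sqrt\ell\,S\big|^2\le C\ell^{1-\alpha}$.*

*If $w_t=0$ for all $t\in I$, one may take $S=0$.*

### 4.2. A Price Control

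The policy tracks a forecast $e_t$ of its final surplus, and it sets prices so as to spread this surplus over the remaining stages. In the next lemma, $u_t$ is either the fitted vector of Section 3 or zero, and $v_t$ represents forecast revisions.

**Lemma 3.** *Let $n_t=n_1-t+1$ for $t\in[n_1]$, and let the requests be adapted to a filtration $(\mathcal G_t)$. Suppose that*

- *given $\mathcal G_{t-1}$, the request $\xi_t$ has a density within $Cn_t^{-1/4}$ of $1$ with respect to the law of $\xi$;*
- *$u_t$ and $v_t$ are martingale differences for $(\mathcal G_t)$;*
- *$\sum_{t:\,2^k\le n_t<2^{k+1}}\mathbb E|v_t|^2\le C2^{k(1-\alpha)}$ for each $k\ge0$.*

*Starting from a $\mathcal G_0$-measurable $e_0$, put $z_t=e_{t-1}/n_t$, let $(x_t,a_t)$ be the best response to $\lambda^\star-H^{-1}z_t$, and update*
$$e_t=e_{t-1}-(a_t-a^\star(\xi_t))-u_t-v_t. \tag{9}$$
*Fix a sufficiently small $r>0$ and a sufficiently large $\bar n$. Let $\tau$ be the first $t$ with $|z_t|>r$ or $n_t\le\bar n$, and put $K=1+\mathbb E|e_0|^2/n_1$. Then*
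$$\mathbb E\,n_\tau\le CK,\qquad \mathbb E\sum_{t<\tau}\mathrm{loss}_t\le\sum_{t\in[n_1]}\frac{\mathbb E\,Q(u_t)}{n_t}+CK .$$

### 4.3. An Informed Policy

The next proposition treats any run of $M$ consecutive stages, renumbered $1,\dots,M$. Theorems 1 and 2 use only the case $M=T$, $L=0$, $D=0$. The general case, needed for Theorem 3, lets the run absorb a surplus $D$ from other stages and pass on the fluctuation $N$ of its own last $L$ requests.

**Proposition 2.** *Let $L=0$, or let $L$ be an even integer with $8/b_0\le L\le M$. There are a neutral signal generated from the run, and a vector $N$ that depends only on its last $L$ requests, with*
$$|N|_\infty\le b_0L/4,\qquad\mathbb E|N|^2\le mL,$$
*such that the following holds. For every $D$ with $|D|_\infty\le b_0M/2$, some informed policy satisfies (1c), consumes exactly $\sum_ta_t=Mb+N+D$, and has*
$$\mathbb E\sum_{t\in[M]}\mathrm{loss}_t\le\kappa\sum_{t\le M-L}\frac{R_t^2}{M-t+1}+C\Big(1+\frac{|D|^2}{M}\Big).$$
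*If $R_t^2=1$ for all $t\le M-L$, the signal can be taken constant.*

*Proof.* Call the last $L$ stages the *tail*, and reset $u_t=w_t=0$ there. Put $n_t=M-L/2-t+1$, so that $n_1\ge M/2$.

*The baseline.* Let $t_0$ be the first tail stage before which the sum of $a^\star(\xi_i)-b$ over the tail has exceeded $b_0L/8$ in maximum norm. Put $t_0=\infty$ if there is no such stage. The baseline uses the best response to $\lambda^\star$ in the tail stages before $t_0$, and $(x,a)=(0,b)$ in all other stages. Denote its consumption by $a_t^0$, and set $N=\sum_t(a_t^0-b)$.

The partial sums of $a_t^0-b$ form a martingale, and their maximum norm is at most $b_0L/4$. This gives both bounds on $N$. Kolmogorov's inequality gives $L\,\mathbb P(t_0<\infty)\le C$.

*The signal.* For each $k$, apply Lemma 2 with $\ell=2^k$ to the block of non-tail stages with $2^k\le n_t<2^{k+1}$. Use independent randomness for different blocks, and let $S$ be the list of the resulting signals $S_k$. The blocks are independent, so $S$ is neutral. Put
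$$\mathcal G_t=\sigma(S,\xi^t),\qquad f_t=\mathbb E\Big[\sum_{i>t}w_i\,\Big|\,\mathcal G_t\Big],\qquad v_t=w_t+f_t-f_{t-1}.$$

Let $W_k$ be the sum of the residuals in block $k$. Within that block, the $v_t$ are the increments of the martingale $\mathbb E[W_k\mid\mathcal G_t]$. Their second moments therefore add up to
$$\mathbb E\big|W_k-\mathbb E[W_k\mid S_k]\big|^2\le C2^{k(1-\alpha)}.$$
Thus the hypotheses of Lemma 3 hold. The density bound also gives $|\mathbb E[w_t\mid\mathcal G_{t-1}]|\le Cn_t^{-1/4}$, and hence
$$|f_{t-1}|\le Cn_t^{3/4}\qquad(t\le n_1). \tag{10}$$

*The price phase.* Run the control of Lemma 3 from $e_0=D-f_0$. Since $\mathbb E|f_0|^2\le CM$, we have $K\le C(1+|D|^2/M)$. The policy follows this control before the stage $\tau'=\min\{\tau,t_0\}$. Its loss in this phase has the required bound, because
$$\sum_{t\le M-L}\Big(\frac1{n_t}-\frac1{M-t+1}\Big)\le\ln2 .$$

Let $\rho_t=D-\sum_{i\le t}(a_i-a_i^0)$. We must achieve $\rho_M=0$. By (9), $\rho_t=e_t+f_t$ for $t<\tau'$. We claim that
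$$|\rho_{\tau'-1}|_\infty\le b_0n_{\tau'}. \tag{11}$$
For $\tau'=1$ this follows from the bound on $D$. Otherwise let $n=n_{\tau'}+1>\bar n$. Each coordinate of $\rho$ changes by at most one per stage, so (10) gives $|\rho_{\tau'-1}|_\infty\le rn+Cn^{3/4}+1$. This implies (11) once $r\le b_0/2$ and $\bar n$ is large.

*The final phase.* At a stage $t\ge\tau'$, follow the baseline if $\rho_{t-1}=0$. Otherwise set $x_t=0$, and let $a_t$ be the projection of $a_t^0+\rho_{t-1}$ onto $[0,1]^m$. Until it reaches zero, a negative coordinate $j$ of $\rho$ rises by $a^0_{tj}$ per stage, and a positive one falls by $1-a^0_{tj}$.

This phase has $n_{\tau'}+L/2$ stages, and the sum of $a_t^0-b$ over them has maximum norm at most $b_0L/2$. Both $\sum_{t\ge\tau'}a^0_{tj}$ and $\sum_{t\ge\tau'}(1-a^0_{tj})$ are therefore at least $b_0n_{\tau'}$. By (11), $\rho_M=0$.

It remains to bound the loss in the final phase. Call a stage $t\ge\tau'$ *costly* unless it is a tail stage with $t<t_0$ and $\rho_{t-1}=0$. The other stages of this phase have no loss. Whether stage $t$ is costly is determined by $\mathcal G_{t-1}$. A costly stage has $x_t=0$, so its loss is at most $|g(\lambda^\star,\xi_t)|+C$, which has conditional mean at most $C$.

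If $t_0<\infty$, there are at most $n_\tau+L$ costly stages. If $t_0=\infty$, at most $n_\tau$ of them occur up to stage $n_1$. After stage $n_1$, they cease once the running sums of all $a^\star_j$ and all $1-a^\star_j$ have reached $b_0n_\tau$. These later requests are independent of $n_\tau$, so by Wald's identity this takes at most $C(1+n_\tau)$ stages in conditional expectation. The expected number of costly stages is thus at most
$$C(1+\mathbb E\,n_\tau)+L\,\mathbb P(t_0<\infty)\le CK.$$

The last assertion follows from the last sentence of Lemma 2. $\square$

## 5. Bound Comparison

### 5.1. Gap Reduction of the Restricted Duals

**Theorem 1.** *Uniformly in $T$ and in the choice of $\Phi_1,\dots,\Phi_T$, both $\nu_R^{\rm SW}$ and $\nu_R^{\rm NA}$ equal*
$$\nu^{\rm FL}-\kappa\sum_{t\in[T]}\frac{R_t^2}{T-t+1}+O(1). \tag{12}$$
*Moreover, $\nu^{\rm PI}=\nu^{\rm FL}+O(1)$ and $\nu^\star=\nu^{\rm FL}-\kappa\ln T+O(1)$. In particular, if $R_t^2=R^2$ for all $t$, both restricted bounds equal*
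$$R^2\nu^\star+(1-R^2)\nu^{\rm PI}+O(1),$$
*and their gap reduction is $R^2+O(1/\ln T)$.*

*Proof.* Proposition 1 and (5) give the upper estimate in (12). For the lower estimate, apply Proposition 2 with $M=T$, $L=0$ and $D=0$. The resulting informed policy consumes exactly $Tb$, so it satisfies (1b)–(1d). Now use (2), (8) and (5).

Taking every $\Phi_t$ empty gives the statement about $\nu^{\rm PI}$. For $\nu^\star$, add the components of $a^\star$ to the pool and use them at every stage, so that $R_t^2=1$. Proposition 1 bounds $\nu^\star$ from above. The policy of Proposition 2 now has a constant signal, so it is nonanticipative and bounds $\nu^\star$ from below. $\square$

By (12), late requests are the most valuable ones to model. For $0<\theta<1$, applying the basis only to the last $T^\theta$ requests gives the limiting gap reduction $\theta R^2$. Applying it only to the first half of the requests gives the limit zero.

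### 5.2. Choice of Basis Functions

One might hope to exceed $R^2$ by using the same functions more flexibly. Let $\phi_t$ be a vector of functions that spans $V_t$, and consider penalties of the form
$$P(y,\xi^T)=\sum_{t\in[T]}\Lambda_t(y_1,\dots,y_{t-1},\xi^{t-1})^\top\phi_t(\xi_t). \tag{13}$$
Here $\Lambda_t$ is any Borel function whose norm is bounded, uniformly over feasible plans, by an integrable function of $\xi^{t-1}$.

**Theorem 2.** *The infimum of*
$$\mathbb E\sup_{y\in Y(\xi^T)}\Big\{\sum_tc(\xi_t)^\top x_t-P(y,\xi^T)\Big\}$$
*over all penalties (13) is also given by (12).*

*Proof.* Every restricted NA penalty has the form (13), which gives the upper estimate. Along the informed policy used in Theorem 1, $\Lambda_t$ is a function of $(S,\xi^{t-1})$. Neutrality gives $\mathbb E\,P=0$, and the lower estimate follows from (2) and Proposition 2. $\square$

Theorem 2 covers reformulations that penalize additional bounded variables, such as products of decisions. It also covers polynomial LDDRs of total degree $d$ in the whole path, provided $\xi$ has moments of order $4d$. Indeed, for such a rule, $\mathbb E[\gamma_t\mid\xi^i]-\mathbb E[\gamma_t\mid\xi^{i-1}]$ is a centered polynomial of degree at most $d$ in $\xi_i$, with coefficients that depend on $\xi^{i-1}$. Consequently, all the monomials that mix different stages together improve the bound by only $O(1)$.

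The best basis of a given size can also be identified.

**Corollary 1.** *Let $\Sigma$ be the covariance matrix of $a^\star(\xi)$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $H^{-1/2}\Sigma H^{-1/2}$. The largest limiting gap reduction attainable with the same $k\le m$ basis functions for each request is*
$$\frac{\mu_1+\dots+\mu_k}{\mu_1+\dots+\mu_m}.$$
*A fixed basis gives bounds within $O(1)$ of $\nu^\star$ if and only if its affine span contains every component of $a^\star$.*

*Proof.* For centered orthonormal functions $\phi_1,\dots,\phi_k$,
$$2\kappa R^2=\sum_{i\le k}\big|\mathbb E[\phi_i\,H^{-1/2}(a^\star-b)]\big|^2 .$$
By the singular value decomposition, this is at most $\mu_1+\dots+\mu_k$. Equality holds for the leading principal components of $H^{-1/2}(a^\star-b)$, which are bounded functions. Also $2\kappa=\mu_1+\dots+\mu_m$. Both claims now follow from Theorem 1. $\square$

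### 5.3. NA Variable Selection

Say that an NA rule has *lookahead* $h$ if $\gamma_t$ depends only on $\xi^{t+h}$. The construction in Section 2.3 turns (7) into the centered multiplier $H^{-1}u_{t+1}/(T-t)$ on the state $s_t$. Hence lookahead one attains (12) when the state is penalized.

Nonanticipativity of the state is implied by that of $(x_t,a_t)$, so one may be tempted not to penalize it. Let $\nu^{\rm NA}_{R,h}$ be the restricted NA value when only $(x_t,a_t)$ is penalized and the lookahead is $h$.

**Theorem 3.** *Uniformly over $0\le h\le T-1$,*
$$\nu^{\rm NA}_{R,h}=\nu^{\rm FL}-\kappa\sum_{t\le h+1}\frac{R_t^2}{T-t+1}+O(1).$$
*If $R_t^2=R^2$ for all $t$, the gap reduction is*
$$R^2\Big(1-\frac{\ln(T-h)}{\ln T}\Big)+O\Big(\frac1{\ln T}\Big).$$

*Proof.* For the upper estimate, take the rule (7) with $\Phi_t$ replaced by the empty set for $t>h+1$. Use $\pi_t-\pi_T$ as the NA multiplier of $a_t$. It is centered given $\xi^t$ and has lookahead $h$. Since $\sum_ta_t=Tb$, the objective in (4) equals
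$$\sum_t\big(c(\xi_t)^\top x_t-\pi_t^\top a_t\big)+T\pi_T^\top b\ \le\ \sum_tg(\pi_t,\xi_t)+T\pi_T^\top b.$$
The right side has expectation $\mathfrak L^{\rm SW}(\pi)$, and Proposition 1 applies.

For the lower estimate, let $L$ be the largest even integer that is at most $(T-h)/2$. If $L<8/b_0$, then $T-h$ is bounded and Theorem 1 suffices. Otherwise split the horizon into the runs $1,\dots,L$ and $L+1,\dots,T$. Apply Proposition 2 to each run with this $L$, and let $N_1$ and $N_2$ be the two vectors it provides.

Give the first run the surplus $D=-N_2$, and give the second run $D=-N_1$. This is not circular, because $N$ does not depend on $D$. The total consumption is exactly $Tb$. Each surplus is independent of the run that receives it and has second moment at most $mL$. The total expected loss is therefore at most
$$\kappa\sum_{L<t\le T-L}\frac{R_t^2}{T-t+1}+C .$$
At most $L+4$ of these terms have $t>h+1$, and each of them is at most $1/L$. They can be absorbed into $C$.

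It remains to check that this plan pays no expected penalty. In the second run, $(x_t,a_t)$ is a function of $\xi^t$ and a neutral signal. In the first run, the signal is constant, and $(x_t,a_t)$ is a function of $\xi^t$ and the last $L$ requests of the horizon. Since $t+h\le T-L$ for $t\le L$, the centered multiplier has mean zero given these variables. Equation (2) completes the proof. $\square$

If we take $R_t^2=1$ throughout, the plan in this proof uses no signal. It then has zero expected penalty under *every* integrable multiplier on $(x_t,a_t)$ with lookahead $h$. Thus, for $h\le0.99\,T$, no basis at all improves on the PI bound by more than a constant unless the state is penalized.

Daryalal et al. (2024) observed a related effect in lot-sizing. When only production was penalized, using all future demands gave clearly better bounds than using the next demand alone. Their instances do not satisfy our assumptions, so Theorem 3 is an analogue of that observation and not a proof of it.

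## 6. Examples

Consider the multisecretary problem, in which $m=1$, $X=\{0,1\}$, $A=1$ and $c(\xi)=\xi$. Let $\lambda^\star>0$ satisfy $\mathbb P(\xi>\lambda^\star)=b$. Assumption 2 holds if the density of $\xi$ is positive and Lipschitz near $\lambda^\star$, and $H$ is then its value at $\lambda^\star$. We have $a^\star=1_{\{\xi>\lambda^\star\}}$ and $\kappa=b(1-b)/(2H)$.

For the standard basis, $R^2$ is the squared correlation between $\xi$ and this indicator. In the table, $Z$ is a standard normal variable.

| Reward distribution | $b$ | Limiting gap reduction |
|---|---|---|
| Uniform on $[0,1]$ | any | $3b(1-b)\le 3/4$ |
| Normal with positive mean | $1/2$ | $2/\pi\approx0.64$ |
| Lognormal, $\xi=e^Z$ | $1/2$ | $\mathbb P(-1\le Z\le1)^2/(e-1)\approx0.27$ |

In each case, replacing $\xi$ by the single function $1_{\{\xi>\lambda^\star\}}$ raises the limit to one.

In the lognormal case, raising the polynomial degree cannot achieve this. We use Stieltjes' classical function $\sin(2\pi Z)$. For every integer $k\ge0$,
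$$\mathbb E[\xi^k\sin(2\pi Z)]=e^{k^2/2}\,\mathbb E\sin(2\pi(Z+k))=0 .$$
On the other hand, $\mathbb E[1_{\{Z>0\}}\sin(2\pi Z)]>0$, because the normal density is strictly decreasing on $(0,\infty)$. The residual variance is thus bounded away from zero uniformly in the degree. By Theorem 2 and the construction in Section 2.3, the limiting gap reductions of all fixed-degree polynomial LDDRs lie below a common constant smaller than one.

## 7. Conclusion

For smooth resource allocation problems, the strength of an LDDR can be computed from one period of the model. One finds the fluid price, regresses the resulting consumption on the basis functions, and reads off $R^2$. The explicit rule (7) attains this gap reduction, and a neutral signal shows that no penalty built from the same functions improves on it by more than a constant. Penalizing the state reduces the necessary lookahead from almost the whole horizon to one stage.

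The results assume independent requests and a smooth fluid dual, a regime in which the PI gap is logarithmic. They do not cover the autoregressive lot-sizing and network instances of Daryalal et al. (2024). The corresponding formulas for dependent requests and for fluid duals with kinks remain open.

## Appendix A. Proof of Lemma 1

The vector $-a(\lambda,\xi)$ is a subgradient of $g(\cdot,\xi)$ at $\lambda$, so $b-\mathbb E\,a(\lambda,\xi)\in\partial\bar g(\lambda)$. By Assumption 2, $\bar g$ has gradient zero at $\lambda^\star$. Hence $\mathbb E\,a^\star=b$.

For (1), put
$$F(\delta,\xi)=g(\lambda^\star+\delta,\xi)-g(\lambda^\star,\xi)+\delta^\top a^\star(\xi).$$
This function is nonnegative and convex in $\delta$. It has the subgradient $a^\star(\xi)-a(\lambda^\star+\delta,\xi)$, and
$$\mathbb E\,F(\delta,\xi)=\bar g(\lambda^\star+\delta)-\bar g(\lambda^\star)\le C|\delta|^2\qquad\text{for all }\delta.$$
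If $|\delta|\le r$ and $|\eta|=r$, then
$$\eta^\top\big(a^\star(\xi)-a(\lambda^\star+\delta,\xi)\big)\le F(\delta+\eta,\xi)\le\sum_{\zeta\in\{-2r,2r\}^m}F(\zeta,\xi).$$
Take $\omega_r$ to be the last sum divided by $r$.

For (2), let $p=b-\mathbb E\,a(\lambda^\star+\delta,\xi)$. If $|\eta|=|\delta|^{3/2}$, then
$$p^\top\eta\le\bar g(\lambda^\star+\delta+\eta)-\bar g(\lambda^\star+\delta)\le\eta^\top H\delta+C|\delta|^3 .$$
Choose $\eta$ in the direction of $p-H\delta$.

For (3), the expected loss equals $\delta^\top p-\big(\bar g(\lambda^\star+\delta)-\bar g(\lambda^\star)\big)$. Apply (2) and Assumption 2. $\square$

## Appendix B. Proof of Lemma 2

For bounded $\ell$, or for zero residuals, $S=0$ suffices. So let $\ell$ be large, and renumber $I$ as $[k]$ with $k\le\ell$. Only finitely many spaces $V_t$ can occur, so all constants below are uniform in $t$.

**Step 1: truncation.** Let $\hat w_t$ be the centered version of $w_t1_{\{|w_t|\le\ell^{1/8}\}}$, and let $\phi_t$ be an orthonormal basis of $V_t$, written as a vector. The fourth moments and the identity $\mathbb E\,\phi_tw_t^\top=0$ give
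$$|\hat w_t|\le2\ell^{1/8},\qquad\mathbb E|w_t-\hat w_t|^2\le C\ell^{-1/4},\qquad|\mathbb E\,\phi_t\hat w_t^\top|\le C\ell^{-1/8}. \tag{14}$$
Put $U_t=\ell^{-1/2}\sum_{i\le t}\hat w_i$ and $U=U_k$. Then $\mathbb E|U|^4\le C$.

**Step 2: randomized rounding of $U$.** Let
$$J=\lfloor\ell^{\alpha/2}\rfloor,\qquad B=J^{2m+4}\le\ell^{1/40},\qquad\mathcal S=\{i/J:\ i\in\mathbb Z^m,\ |i|_\infty\le J^2\}.$$
Fix a smooth function $\beta\ge0$, supported in $[-1,1]^m$, whose integer translates sum to one. For $\sigma\in\mathcal S\setminus\{0\}$ put $\beta_\sigma(x)=\beta(J(x-\sigma))$, and put $\beta_0=1-\sum_{\sigma\ne0}\beta_\sigma$. Define
$$q_\sigma=(1-J^{-4})\beta_\sigma+\underline q,\qquad\underline q=J^{-4}/|\mathcal S|.$$

Then $\sum_\sigma q_\sigma=1$ and $q_\sigma\ge\underline q$. The numbers $|\mathcal S|$ and $1/\underline q$, and the first two derivatives of every $q_\sigma$, are bounded by $CB$. Moreover,
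$$\sum_\sigma q_\sigma(x)|x-\sigma|^2\le mJ^{-2}+|x|^21_{\{|x|>J\}}+2J^{-4}(|x|^2+mJ^2).$$
It follows that
$$\mathbb E\sum_\sigma q_\sigma(U)|U-\sigma|^2\le CJ^{-2}. \tag{15}$$

**Step 3: correcting the posteriors.** Let $p_t(\sigma)=\mathbb E[q_\sigma(U)\mid\xi^t]\ge\underline q$. By independence, $p_t(\sigma)=\bar q_{t,\sigma}(U_t)$, where $\bar q_{t,\sigma}(x)=\mathbb E\,q_\sigma(x+U-U_t)$ obeys the same derivative bounds as $q_\sigma$. Hence
$$|p_t(\sigma)-p_{t-1}(\sigma)|\le CB\ell^{-3/8}.$$

Let $c_t(\sigma)=\mathbb E[p_t(\sigma)\phi_t(\xi_t)\mid\xi^{t-1}]$. Expand $\bar q_{t,\sigma}$ to first order around $U_{t-1}$. Using $\mathbb E\,\phi_t=0$ and (14), we obtain
$$|c_t(\sigma)|\le CB\big(\ell^{-1/2}\,|\mathbb E\,\phi_t\hat w_t^\top|+\ell^{-1}\,\mathbb E\,|\hat w_t|^2|\phi_t|\big)\le CB\ell^{-5/8}.$$

Choose a bounded, centered vector function $\psi_t$ with $\mathbb E\,\phi_t\psi_t^\top$ equal to the identity. It exists because bounded centered functions are dense among centered square-integrable functions, so their image under $\psi\mapsto\mathbb E\,\psi\phi_t$ is the whole finite-dimensional space. Put
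$$\varepsilon_t(\sigma)=\sum_{i\le t}c_i(\sigma)^\top\psi_i(\xi_i).$$

Then $p_t(\sigma)-\varepsilon_t(\sigma)$ is a martingale. Its increments are at most $CB\ell^{-3/8}$ in absolute value, and they are conditionally orthogonal to $V_t$. Since $\sum_\sigma c_t(\sigma)=\mathbb E\,\phi_t=0$, these martingales sum to one over $\sigma$.

**Step 4: keeping the posteriors positive.** Let $\tau$ be the first $t$ at which $|\varepsilon_t(\sigma)|>\underline q/4$ for some $\sigma$, and put $\tau=\infty$ if there is none. Each $\varepsilon_k(\sigma)$ has variance at most $CB^2\ell^{-1/4}$. Doob's inequality and a union bound give
$$\mathbb P(\tau\le k)\le CB^5\ell^{-1/4}\le C\ell^{-1/8}. \tag{16}$$
For large $\ell$, the increments of $\varepsilon_t(\sigma)$ are at most $\underline q/4$ in absolute value. Therefore
$$\tilde p_t(\sigma):=p_{t\wedge\tau}(\sigma)-\varepsilon_{t\wedge\tau}(\sigma)\ \ge\ \underline q/2 .$$
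Given the requests, draw $S$ from the distribution $\tilde p_k$ on $\mathcal S$.

**Step 5: verification.** Since $\tilde p_t$ is a martingale, $\mathbb P(S=\sigma\mid\xi^t)=\tilde p_t(\sigma)$. By Bayes' rule, the density of $\xi_t$ given $S=\sigma$ and $\xi^{t-1}$ is
$$1+\frac{\tilde p_t(\sigma)-\tilde p_{t-1}(\sigma)}{\tilde p_{t-1}(\sigma)}.$$
The event $\{\tau\ge t\}$ is determined by $\xi^{t-1}$, so the numerator is conditionally orthogonal to $V_t$. This proves neutrality for stages in $I$. For other stages it follows from independence. The fraction is at most $CB^2\ell^{-3/8}\le C\ell^{-1/4}$ in absolute value, which proves (1).

On $\{\tau>k\}$ we have $\tilde p_k(\sigma)=q_\sigma(U)$. By (15), (16) and the Cauchy–Schwarz inequality,
$$\mathbb E|U-S|^2\le CJ^{-2}+C\ell^{-1/16}+CJ^2\ell^{-1/8}\le C\ell^{-\alpha}.$$
Finally, (14) and independence give $\mathbb E|\ell^{-1/2}\sum_tw_t-U|^2\le C\ell^{-1/4}$. This proves (2). $\square$

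## Appendix C. Proof of Lemma 3

Take $r\le\min\{1,\|H^{-1}\|^{-1}\}$ and $\bar n\ge1$. Fix $t$ and work on the event $\{t<\tau\}\in\mathcal G_{t-1}$. Write $\mathbb E_t$ for expectation given $\mathcal G_{t-1}$, and put
$$n=n_t,\qquad z=z_t,\qquad d=a_t-a^\star(\xi_t),\qquad\theta=|z|^{1/2}+n^{-1/4},$$
$$\bar v_t=(\mathbb E_t|v_t|^2)^{1/2},\qquad\eta_t=n^{-5/4}+(\bar v_t+\bar v_t^2)/n .$$
By the hypothesis on $v_t$ and the Cauchy–Schwarz inequality, the $k$th dyadic block contributes at most $C2^{-k\alpha/2}$ to $\sum_t\mathbb E\,\eta_t$. Hence $\sum_t\mathbb E\,\eta_t\le C$.

Lemma 1 with $\delta=-H^{-1}z$, together with the density bound, gives
$$\mathbb E_t|d|^2\le C|z|,\qquad|\mathbb E_td-z|\le C\theta|z|,\qquad\mathbb E_t\,\mathrm{loss}_t\le Q(z)+C\theta|z|^2. \tag{17}$$
By (9),
$$z_{t+1}=z+\frac{\Delta}{n-1},\qquad\Delta=z-d-u_t-v_t,\qquad|\mathbb E_t\Delta|\le C\theta|z|.$$
The constants here do not depend on $r$ or $\bar n$.

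**Step 1: the stopping time.** Fix a twice continuously differentiable function $\chi$ that equals $|z|^{5/2}$ on the unit ball, is at least one outside it, and is constant for $|z|\ge2$. Then $\chi(z)\le C|z|^2$ and $\|\nabla^2\chi(z)\|\le C\min\{1,|z|^{1/2}\}$. Taylor's formula gives
$$(n-1)\chi(z_{t+1})-n\chi(z)\le-|z|^{5/2}+\nabla\chi(z)^\top\Delta+\frac{C|\Delta|^2}{n}\min\big\{1,\ |z|^{1/2}+(|\Delta|/n)^{1/2}\big\}.$$

The linear term has conditional mean at most $C\theta|z|^{5/2}$. This is at most $\frac14|z|^{5/2}$ when $r$ is small and $\bar n$ is large.

For the last term, distinguish two cases. If $|v_t|\ge|z-d-u_t|$, the term is at most $C|v_t|^2/n$. Otherwise $|\Delta|\le2|z-d-u_t|$, and $z-d-u_t$ has a bounded conditional fourth moment. The conditional mean of the term is therefore at most
$$\frac Cn\big(|z|^{1/2}+n^{-1/2}+\bar v_t^2\big)\le\tfrac14|z|^{5/2}+C\eta_t,$$
by Young's inequality with exponents $5$ and $5/4$. Thus
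$$\mathbb E_t\big[(n-1)\chi(z_{t+1})-n\chi(z)\big]\le-\tfrac12|z|^{5/2}+C\eta_t .$$

Sum over $t<\tau$ and use $n_1\chi(z_1)\le C|e_0|^2/n_1$. This gives
$$\mathbb E\,n_\tau\chi(z_\tau)+\tfrac12\,\mathbb E\sum_{t<\tau}|z_t|^{5/2}\le CK. \tag{18}$$
At time $\tau$, either $n_\tau\le\bar n$ or $\chi(z_\tau)\ge r^{5/2}$. Hence $\mathbb E\,n_\tau\le CK$.

**Step 2: the loss.** Since $Q$ is quadratic,
$$(n-1)Q(z_{t+1})-nQ(z)=-Q(z)+z^\top H^{-1}\Delta+\frac{Q(\Delta)}{n-1}.$$
The density bound gives $\mathbb E_tQ(u_t)\le\mathbb E\,Q(u_t)+Cn^{-1/4}$. By (17), $\mathbb E_t|\Delta+u_t|^2\le C(\theta^2+\bar v_t^2)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_tQ(\Delta)\le\mathbb E\,Q(u_t)+C(\theta+\bar v_t+\bar v_t^2).$$

Both $\theta|z|^2$ and $\theta/n$ are at most $\theta^5\le C(|z|^{5/2}+n^{-5/4})$. Adding the loss bound in (17), we obtain
$$\mathbb E_t\big[\mathrm{loss}_t+(n-1)Q(z_{t+1})-nQ(z)\big]\le\frac{\mathbb E\,Q(u_t)}{n}+C\big(|z|^{5/2}+\eta_t\big).$$
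Sum over $t<\tau$. The claim follows from (18), from $Q\ge0$, and from $n_1Q(z_1)\le C|e_0|^2/n_1$. $\square$
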